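# A Direct Proof of the Haddou–Migot Exact Penalization Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns the search for a sparsest point of a set $F\subset\mathbb R^n_+$ through the smoothed objective $\sum_i\theta(x_i/r)$. Let $k$ be the least number of non-zero components of a point of $F$. The exact penalization theorem of Haddou and Migot says that a global minimizer of the smoothed objective is a sparsest point if its smallest non-zero component $m$ satisfies $\theta(m/r)\ge k/(k+1)$. We prove it with one chain of inequalities and no lemma. The proof applies to any non-empty $F\subset\mathbb R^n_+$ and any non-decreasing $\theta:\mathbb R_+\to[0,1[$ that vanishes only at $0$. We also show that the constant $k/(k+1)$ cannot be lowered. For closed $F$ and their smooth concave functions $\theta$, we shorten the proof that limit points of minimizers as $r\to\infty$ minimize the $\ell_1$-norm.

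**Mathematics Subject Classification.** 90C26 and 65K05

**Keywords:** sparse optimization; exact penalization; smoothing functions; $\ell_0$-norm

## Introduction

Let $F$ be a non-empty subset of $\mathbb R^n_+$, for instance a polyhedron $\{x\ge 0\mid Ax\le b\}$. Write $\|x\|_0$ for the number of non-zero components of $x$. The problem

$$k:=\min_{x\in F}\|x\|_0 \tag{$P_0$}$$

always has a solution, because its objective takes finitely many values. It is NP-hard in general, and it is often replaced by

$$\min_{x\in F}\|x\|_1. \tag{$P_1$}$$

Concave approximations of the $\ell_0$-norm lie between these two problems. Their exactness over polyhedra, for suitable values of a parameter, is studied in [6, 8, 2], and general consistency results appear in [4]. In [3], Haddou and Migot join $(P_1)$ to $(P_0)$ through the problems

$$\min_{x\in F} f_r(x),\qquad f_r(x):=\sum_{i=1}^n\theta(x_i/r),\qquad r>0, \tag{$P_r$}$$

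where $\theta$ increases from $0$ towards $1$. Their main result, the Exact Penalization Theorem [3, Theorem 3.1], certifies that a solution of $(P_r)$ solves $(P_0)$ once each of its non-zero components contributes at least $k/(k+1)$ to $f_r$.

The proof in [3] assumes $\theta(t)\ge\theta^1(t):=t/(t+1)$ and rests on two lemmas. One counts the components of size at least $kr$, and the other converts the hypothesis on $\theta$ into that size condition. The conversion is valid for $\theta^1$, but not for every $\theta\ge\theta^1$ (see Remark 3.1).

The shortest related argument we know is that of Li, Zhang, Cui and Peng [5, Theorem 2], also used in [1, Theorem 3]. It follows an argument of Peng, Yue and Li for the $\ell_p$-norm [7]. It treats the function $\theta^1$ under linear equality constraints. A minimizer $x^r$ is shown to be a vertex, so its non-zero components are at least some $\delta>0$. The authors then derive the ratio bound $\|x^r\|_0\le(1+r/\delta)k$, round it, and solve for the parameter, which gives the strict condition $r<\delta/k$.

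Our purpose is to reduce the proof of the full theorem of [3] to one observation: *$k+1$ non-zero components would cost at least $k$, while a sparsest point costs less than $k$.* The idea of comparing the cost of a minimizer with that of a sparsest point is not ours. It is in [7, 5, 1], and the count of $k+1$ terms is in [3, Lemma 3.1]. Our simplification is to count the values of $\theta$ directly and to use the strict bound $\theta<1$. This removes the comparison function, the size threshold and the ratio bound. It also covers every $\theta$ considered in [3], as well as the case of equality in the hypothesis.

Section 1 fixes the assumptions. Section 2 treats the two ends of the homotopy. Section 3, which does not depend on Section 2, proves the exact penalization theorem and shows that its constant is optimal.

## 1 Smoothing functions

Only the values of $\theta$ on $\mathbb R_+$ enter $(P_r)$. For the main theorem we assume only that

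$$\theta:\mathbb R_+\to[0,1[\ \text{ is non-decreasing, and }\ \theta(t)=0\iff t=0. \tag{H}$$

We call $\theta:\mathbb R_+\to[0,1[$ *admissible* if it is differentiable, non-decreasing and concave, with $\theta(0)=0$ and $\lim_{t\to\infty}\theta(t)=1$. Every function of the family defined in [3, Section 1] is admissible. Two examples are

$$\theta^1(t)=\frac{t}{t+1}\qquad\text{and}\qquad\theta^2(t)=1-e^{-t}.$$

An admissible function satisfies (H) and has $\theta'(0)>0$. Indeed, if $T$ is chosen with $\theta(T)>0$, concavity gives $\theta(t)\ge t\,\theta(T)/T$ on $[0,T]$.

We write $S_r^*$ for the set of global solutions of $(P_r)$.

**Remark 1.1.** The theorems below, like their counterparts in [3], concern given elements of $S_r^*$ and need no existence result. For admissible $\theta$, solutions exist over polyhedra (Corollary 3.1). Contrary to [3, Theorem 1.1], they need not exist over a closed convex set. Take $F=\{x\in\mathbb R^2_+\mid x_1x_2\ge1\}$, $\theta=\theta^1$ and $r<1$. Then

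$$f_r(x)=1+\frac{x_1x_2-r^2}{(x_1+r)(x_2+r)}>1\quad\text{on }F,$$

while $f_r(t,1/t)\to1$ as $t\to\infty$.

## 2 Convergence

The two statements of this section are Theorems 2.1 and 2.2 of [3], without convexity of $F$. The first proof is essentially the one in [3] (see also [4, Theorem 1]) and is included for completeness.

**Theorem 2.1 (Small $r$).** *Let $F\subset\mathbb R^n_+$ be non-empty and closed, and let $\theta$ be admissible. If $r_j\to0$, $x^j\in S^*_{r_j}$ and $x^j\to\bar x$, then $\bar x$ solves $(P_0)$.*

*Proof.* We have $\bar x\in F$, and $\theta(x^j_i/r_j)\to1$ whenever $\bar x_i>0$. Hence, for a solution $x^*$ of $(P_0)$,

$$\|\bar x\|_0\le\liminf_j f_{r_j}(x^j)\le\liminf_j f_{r_j}(x^*)\le k.\qquad\square$$

At the other end, a standard passage to the limit replaces the remainder estimates (15)–(30) of [3].

**Theorem 2.2 (Large $r$).** *Let $F\subset\mathbb R^n_+$ be non-empty and closed, and let $\theta$ be admissible. If $r_j\to\infty$, $x^j\in S^*_{r_j}$ and $x^j\to\bar x$, then $\bar x$ solves $(P_1)$.*

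*Proof.* Again $\bar x\in F$. Write $\theta(t)=t\,q(t)$, where $q(0):=\theta'(0)>0$, so that $q$ is continuous at $0$. For $y\in F$, the inequality $r_jf_{r_j}(x^j)\le r_jf_{r_j}(y)$ reads

$$\sum_{i=1}^n x^j_i\,q(x^j_i/r_j)\le\sum_{i=1}^n y_i\,q(y_i/r_j).$$

Every argument of $q$ tends to $0$. Therefore $q(0)\|\bar x\|_1\le q(0)\|y\|_1$. $\square$

## 3 Exact penalization

We now prove the main theorem. It contains [3, Theorem 3.1], whose further assumptions are not needed: smoothness and concavity of $\theta$, the bound $\theta\ge\theta^1$, the condition $k<n$, and the structure of $F$. If $x^r=0$, hypothesis (1) is regarded as satisfied.

**Theorem 3.1 (Exact penalization).** *Let $F\subset\mathbb R^n_+$ be non-empty, let $\theta$ satisfy (H), and let $k$ be the optimal value of $(P_0)$. Let $r>0$ and $x^r\in S_r^*$. If*

$$\theta\Big(\frac1r\min_{x^r_i\ne0}x^r_i\Big)\ge\frac{k}{k+1}, \tag{1}$$

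*then $x^r$ solves $(P_0)$.*

*Proof.* Let $x^*$ solve $(P_0)$. If $k=0$, then $f_r(x^r)\le f_r(x^*)=0$, so $x^r=0$. If $k\ge1$ and $x^r$ had at least $k+1$ non-zero components, we would get the contradiction

$$k=(k+1)\,\frac{k}{k+1}\ \le\ f_r(x^r)\ \le\ f_r(x^*)\ <\ k. \tag{2}$$

The first inequality follows from (1), since $\theta$ is non-negative and non-decreasing. The second is the optimality of $x^r$. The third holds because $f_r(x^*)$ is a sum of $k$ terms, each smaller than $1$. $\square$

**Remark 3.1 (On the size threshold).** Let $m$ be the smallest non-zero component of $x^r$. The proof in [3] uses the claim that (1) is equivalent to $m\ge kr$ (equation (63) there). The function $\theta^2$ satisfies $\theta^2\ge\theta^1$, because $e^t\ge1+t$. For this function, however, (1) only says that $m\ge r\log(k+1)$.

As an example, take $r=1$ and $F=\{x\in\mathbb R^2_+\mid x_1\ge\log2\}$. Then $k=1$ and $x^r=(\log2,0)$, so (1) holds although $m<kr$. The proof above avoids this step and so establishes the statement of [3] in all cases.

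The next result shows that nothing is lost in the constant by arguing through (2).

**Proposition 3.1 (Optimality of the constant).** *Let $\theta$ be admissible, $k\ge1$ an integer, $r>0$ and $0<c<k/(k+1)$. There is a segment $F\subset\mathbb R^{k+1}_+$ on which $(P_0)$ has optimal value $k$, while the unique solution of $(P_r)$ has $k+1$ non-zero components, each contributing $c$ to $f_r$.*

*Proof.* Since $\theta$ is continuous, vanishes at $0$ and tends to $1$, there are $a,M>0$ with $\theta(a/r)=c$ and $k\,\theta(M/r)>(k+1)c$. Let $F$ be the segment joining

$$u=(M,\dots,M,0)\qquad\text{and}\qquad v=(a,\dots,a).$$

The point $u$ has $k$ non-zero components, and every other point of $F$ has $k+1$. We have $f_r(u)>f_r(v)$, so concavity gives, for $0<\lambda\le1$,

$$f_r(\lambda u+(1-\lambda)v)\ge\lambda f_r(u)+(1-\lambda)f_r(v)>f_r(v).$$

Thus $S_r^*=\{v\}$. $\square$

Over a polyhedron, Theorem 3.1 yields a condition on $r$ that does not involve $x^r$. The constant $\delta$ below is the one used in [7, 5, 1].

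**Corollary 3.1 (Polyhedral sets).** *Let $\theta$ be admissible and let $F\subset\mathbb R^n_+$ be a non-empty polyhedron with $0\notin F$. Let $\delta$ be the smallest non-zero component among all its vertices. For each $r>0$, some vertex solves $(P_r)$. If $\theta(\delta/r)\ge k/(k+1)$, every such vertex solves $(P_0)$.*

*Proof.* A non-empty polyhedron containing no line has a finite, non-empty set of vertices $v^j$. Each of its points has the form $x=\sum_j\lambda_jv^j+d$, a convex combination of vertices plus a recession direction [9, Sections 18 and 19]. Here $d\ge0$, because $F\subset\mathbb R^n_+$. Monotonicity and concavity give

$$f_r(x)\ge\sum_j\lambda_jf_r(v^j)\ge\min_jf_r(v^j),$$

so some vertex is optimal. Under the condition on $\delta$, every optimal vertex satisfies (1), and Theorem 3.1 applies. $\square$

For $\theta^1$ the condition reads $r\le\delta/k$, which is the bound of [5, 1] with its endpoint included. For $\theta^2$ it reads $r\le\delta/\log(k+1)$.

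## 4 Conclusion and Outlook

The exact penalization theorem of [3] follows from the single chain (2), for any non-empty $F\subset\mathbb R^n_+$ and any $\theta$ satisfying (H). For every admissible $\theta$ and every $k\ge1$, its constant is already optimal on segments. The monotonicity and lexicographic selection results of [3] play no part in this theorem and are not treated here.

The proof uses the optimality of $x^r$ only through the inequality $f_r(x^r)\le f_r(x^*)$ for one sparsest point $x^*$. It would be useful to find conditions under which the points computed by successive linearization satisfy this inequality, since the criterion would then apply to them unchanged.
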